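\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tail}{\mathcal E}
\newcommand{\spec}{\mathsf S}

\title{What Does Removing Bias Cost a ReLU Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of removing the bias terms from a ReLU network. Two-layer bias-free networks are known to miss the nonlinear odd part of a target. We show that the even part can be exponentially expensive too, and we compute its price. For high-dimensional Gaussian input and any Lipschitz target that depends on a few directions, the best network of width $H$, with unrestricted weights, has the error of an ideal low-pass filter in the logarithm of the input scale. The cutoff frequency is $(2/\pi+o(1))\ln H$. The same law, with $H$ replaced by the number of samples per dimension, gives the learning curve under optimally tuned weight decay. The power laws of networks with bias thus turn into logarithmic laws. When the target is one neuron with threshold $b>0$, the squared error in excess of the parity obstruction is asymptotically $\pi^2b^3\varphi(b)/(48\ln^3H)$, where $\varphi$ is the Gaussian density. The exponential cost is specific to two layers: at every depth of three or more, biases can be removed on normalized inputs with a polynomial increase in width and no increase in depth.
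\end{abstract}

\section{Introduction}

Bias terms are often left out of ReLU networks. This makes the network homogeneous, which helps analysis and is useful in applications such as denoising \citep{mohan}. \citet{zhang} asked what the simplification changes. They showed that the odd part of a two-layer bias-free network is always linear, that such networks can train like linear networks on symmetric data, and that three layers can express some nonlinear odd functions. Their expressivity results concern what is possible at any size. They leave open how many neurons, samples, and units of training time are needed for the functions that remain possible.

One might expect this cost to be small. In high dimension the input norm is almost constant, so homogeneity is a mild constraint, and two-layer bias-free networks are dense among even functions on the sphere. Parity therefore looks like the only obstruction.

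We find a second obstruction. A main reason to prefer two-layer networks to kernel methods is that they learn targets depending on a few directions at polynomial rates, with exponents independent of the input dimension \citep{bach}. We show that this property depends on the biases. Without them, the error on a Lipschitz target can decay only logarithmically, even when the target is an even function of one coordinate. The error is governed by the Fourier transform of the target in the logarithm of the input scale, which we call its scale spectrum. Our results are as follows.
\begin{itemize}
\item Section~\ref{sec:two} proves matching upper and lower bounds on the approximation error, target by target. A two-layer bias-free network of width $H$ can capture the scale spectrum up to frequency $\frac2\pi\ln H$ and no further, whatever the size of its weights.
\item Section~\ref{sec:deep} proves that bias removal has only polynomial cost at every depth $L\ge3$, with the depth unchanged.
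\item Section~\ref{sec:samples} gives the learning curve of weight decay minimizers. With $P$ samples in dimension $D$, the cutoff is $\frac2\pi\ln(P/D)$.
\item Section~\ref{sec:time} shows that gradient flow cannot pass frequency $\frac4\pi\ln t$ by time $t$, at any width.
\end{itemize}

\subsection{Related Work}

The parity obstruction appears in \citet{basri}, \citet{hajjar}, and \citet{zhang}. \citet{bamberger} proved further width-independent impossibility results for one hidden layer. These results concern functions that no width can approximate. Our bounds quantify the cost of functions that can be approximated.

\citet{tang} and \citet{bamberger} showed that three-layer bias-free networks approximate all continuous positively homogeneous functions. Their construction spends an extra layer to compute a norm of the input, which then serves as a bias. We use this idea in the last step of Theorem~\ref{thm:deep}. The new step removes the first-layer biases without the extra layer.

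Well-known exponential lower bounds for two-layer networks use targets that depend on all directions, such as radial functions \citep{eldan,daniely,safran}. \citet{bortolotto} recently obtained such a bound under Gaussian input for networks with bounded parameters. Our targets are easy for two-layer networks with bias, our width bound needs no constraint on the weights, and the constant in its exponent is exact.

We borrow several tools. That irrelevant input coordinates smooth the activation function is familiar from mean-field analyses \citep{abbe}. Lemma~\ref{lem:collapse} rests on the form of the Schur product theorem proved by \citet{vybiral}. The sampling argument in our upper bound is Maurey's, as used by \citet{barron}. Our interpolation lemma adapts the harmonic construction of \citet{bubeck} to bias-free networks, and our generalization step uses a bound of \citet{srebro}.

\section{Preliminaries}

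\textbf{Notations}: We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. For a function of the input, $\|\cdot\|$ is the $L^2$ norm under the input distribution, and the subscripts $e$ and $o$ denote the even and odd parts. The norm $\|\cdot\|_1$ is taken in $L^1(\R)$, and $\langle\cdot\rangle$ is the average over the training set. The variable $\xi$ is standard Gaussian with density $\varphi$, and $\mathrm h_n$ are its orthonormal Hermite polynomials. The Fourier transform is $\hat u(\tau)=\int u(s)e^{-i\tau s}\,ds$.

\subsection{Two-Layer Bias-Free (Leaky) ReLU Networks}

Fix $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. A two-layer bias-free network of width $H$ and its path norm $B$ are
\[
f(x)=\sum_{j=1}^Ha_j\,\sigma(w_j\cdot x),\qquad B=\sum_{j=1}^H|a_j||w_j| .
\]
Let $W$ be the vector of all weights. Then $B\le|W|^2/2$, with equality after a rescaling of the neurons that leaves $f$ unchanged. The odd part $f_o$ is linear \citep[Theorem~1]{zhang}. A linear function or an absolute value takes two neurons:
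\begin{equation}\label{eq:abs}
t=\frac{\sigma(t)-\sigma(-t)}{1+\alpha},\qquad |t|=\frac{\sigma(t)+\sigma(-t)}{1-\alpha}.
\end{equation}

\subsection{Deep Networks}

A ReLU network of depth $L$ with bias computes the scalar $h_L$, where $h_1=W_1x+b_1$ and $h_l=W_l(h_{l-1})_++b_l$. It is bias-free if every $b_l$ is zero. We measure the size of its weights by
\[
\Lambda=\prod_{l=1}^L\bigl(1+\|W_l\|_{\mathrm{op}}+|b_l|\bigr).
\]

\subsection{Targets and Their Scale Spectrum}

\begin{condition}\label{cond}
The input is $x=(v,z)\sim\mathcal N(0,I_D)$, where $v\in\R^r$ and $D>r$. The target is $y=g(v)$, where $g$ is $1$-Lipschitz and $|g(0)|\le1$.
\end{condition}

All results on two-layer networks assume Condition~\ref{cond}. By rotation invariance, $v$ may stand for any $r$ orthonormal directions. Constants $C$ may change from line to line. They depend on $r$, $\alpha$, and the fixed exponents in each statement, but never on $g$, $D$, or the network.

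We subtract the error that parity makes unavoidable and define the \emph{excess error} $\Delta(f)\ge0$ by
\[
\Delta(f)^2=\|f-g\|^2-\min_{\beta\in\R^D}\|g_o-\beta\cdot x\|^2 .
\]
Even and odd functions are orthogonal. Hence $\Delta(f)\ge\|f_e-g_e\|$, with equality when $f_o$ is the least squares linear fit. The best linear network has excess error $\|g_e\|$.

Write $v=e^s\omega$ with $|\omega|=1$. Then $\omega$ is uniform, and $s$ is independent of $\omega$ with density $\rho(s)^2$, where
\[
\rho(s)=c_r\exp\bigl(rs/2-e^{2s}/4\bigr).
\]
So the map $(Jh)(s,\omega)=\rho(s)h(e^s\omega)$ is an isometry from the square integrable functions of $v$ onto $L^2(ds\,d\omega)$. We take the Fourier transform in $s$, which amounts to a Mellin transform in $|v|$. The \emph{scale spectrum} of $h$ and its tail are
\[
\spec_h(d\tau)=\frac1{2\pi}\E_\omega\bigl|\widehat{Jh}(\tau,\omega)\bigr|^2d\tau,\qquad
\tail_h(T)=\spec_h\bigl(\{|\tau|>T\}\bigr)^{1/2}.
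\]
The tail $\tail_h(T)$ is the error made by an ideal low-pass filter with cutoff $T$. It is the norm of an orthogonal projection of $h$, so it is a seminorm in $h$ bounded by $\|h\|$. It is unchanged by $v\mapsto-v$, so $\tail_{h_e}\le\tail_h$. For the target we abbreviate $\tail(T)=\tail_{g_e}(T)$.

\section{Network Expressivity}

\subsection{Two-Layer Bias-Free (Leaky) ReLU Networks}\label{sec:two}

A bias-free neuron can borrow a bias from the irrelevant input $z$, but the borrowed bias is multiplied by Gaussian noise. Averaging over this noise blurs the neuron along the scale $s$, and attenuates frequency $\tau$ by $\bigl|\E|\xi|^{i\tau}\bigr|=\cosh(\pi\tau/2)^{-1/2}$. Undoing the blur multiplies the noise variance by about $e^{\pi|\tau|/2}$. Using $H$ independent directions of $z$ divides it by $H$. The following lemma shows that no arrangement of directions does better.

\begin{lemma}\label{lem:collapse}
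Let $z$ be a standard Gaussian vector, let $u_1,\dots,u_H$ be unit vectors, and let $\E\phi_j(\xi)^2<\infty$. Then
\[
\E\Bigl(\sum_{j=1}^H\frac{\phi_j(\xi)+\phi_j(-\xi)}2\Bigr)^2\le H\,\E\Bigl(\sum_{j=1}^H\phi_j(u_j\cdot z)\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Expand $\phi_j=\sum_nc_{jn}\mathrm h_n$. The left side is $\sum_{n\text{ even}}(\sum_jc_{jn})^2$. The expectation on the right is $\sum_nQ_n$, where $Q_n=\sum_{i,j}c_{in}c_{jn}(u_i\cdot u_j)^n\ge0$. For even $n$, put $U_j=u_j^{\otimes n/2}$. The symmetric matrix $\sum_jc_{jn}U_jU_j^\top$ has rank at most $H$, trace $\sum_jc_{jn}$, and squared Frobenius norm $Q_n$. Cauchy--Schwarz on its nonzero eigenvalues gives $(\sum_jc_{jn})^2\le HQ_n$.
\end{proof}

Together with homogeneity, this limits the scale spectrum of every network.

\begin{theorem}\label{thm:band}
Let $f$ be a two-layer bias-free network with width $H$ and path norm $B$, and let $\bar f(v)=\E_zf(v,z)$. For every $T\ge1$,
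\[
\tail_{\bar f}(T)^2\le C\,T^{1+r/2}e^{-\pi T/2}\min\bigl(H\|f\|^2,\,B^2\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Our main result is that this limit is attained for every target. Define
\[
T_\pm(M)=\frac2\pi\ln M\pm\sqrt{\ln M}.
\]

\begin{theorem}\label{thm:main}
For every $A\ge1$ there is a constant $C$ such that the following hold for all $M\ge C$.
\begin{enumerate}
\item Every two-layer bias-free network with $H\le M$ \emph{or} $B^2\le M$ satisfies
\[
\Delta(f)\ge\tail\bigl(T_+(M)\bigr)-(\ln M)^{-A}.
\]
\item If $D\ge(\ln M)^C$, some two-layer bias-free network with $H\le M$ \emph{and} $B^2\le M$ satisfies
\[
\Delta(f)\le\tail\bigl(T_-(M)\bigr)+(\ln M)^{-A}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The lower bound holds in every dimension. The upper bound covers all widths up to $\exp(D^{1/C})$, and so all polynomial widths. Since $A$ is arbitrary, rescaling extends both bounds to targets whose Lipschitz constant is any fixed power of $\ln M$.

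A kink away from the origin makes the scale spectrum decay polynomially, so the error decays logarithmically. For the simplest such target we obtain the exact constant.

\begin{corollary}\label{cor:neuron}
Let $r=1$ and $g(v)=(v-b)_+$ with $b>0$ fixed. As $H\to\infty$ with $D\ge(\ln H)^C$,
\[
\inf_{f\text{ of width }H}\Delta(f)^2=(1+o(1))\,\frac{\pi^2b^3\varphi(b)}{48\ln^3H}.
\]
For the even target $(|v|-b)_+$, which is a sum of two neurons with bias, the full squared error $\inf_f\|f-g\|^2$ obeys the same formula with $12$ in place of $48$.
\end{corollary}

Theorem~\ref{thm:main} also says when a bias-free network of a given width is no better than a linear network. Up to the remainder terms, its largest possible gain in squared error lies between $\spec_{g_e}([-T_-,T_-])$ and $\spec_{g_e}([-T_+,T_+])$. The odd targets of \citet{zhang} are the case $\spec_{g_e}=0$. In the next example the nonlinear part is entirely even.

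\begin{corollary}\label{cor:cos}
Let $r=1$, $g(v)=v+\cos(\theta v)$, and $H=\lfloor e^{c\theta}\rfloor$ with $c>0$ fixed. As $\theta\to\infty$ with $D\ge\theta^C$,
\[
\inf_{f\text{ of width }H}\|f-g\|^2\longrightarrow\Pr\bigl(\xi>2c/\pi\bigr).
\]
In particular, networks of width $e^{o(\theta)}$ do not improve on the limiting error $1/2$ of a linear network.
\end{corollary}

With bias, piecewise linear interpolation fits this target to any fixed accuracy using $O(\theta)$ neurons. Both corollaries are proved in Appendix~\ref{app:examples}.

\subsection{Deep Bias-Free ReLU Networks}\label{sec:deep}

A third layer lets the network average out the noise before using it as a bias. For $r=1$ and $m<D$, let $\nu(z)=\sqrt{\pi/2}\,m^{-1}\sum_{i\le m}|z_i|$. It has mean $1$ and variance at most $1/m$. The three-layer bias-free network $(|v|-b\nu(z))_+$ therefore has squared error at most $b^2/m$ on the target $(|v|-b)_+$. In dimension polynomial in $1/\varepsilon$, squared error $\varepsilon$ thus takes $O(1/\varepsilon)$ bias-free neurons with three layers and $\exp(\Theta(\varepsilon^{-1/3}))$ with two.

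This construction adds a layer. From depth three on, no added layer is needed.

\begin{theorem}\label{thm:deep}
Let $F$ be a ReLU network with bias on $\R^D$, with depth $L\ge3$, hidden widths at most $H$, and weight size $\Lambda$. For every $\varepsilon\in(0,1)$ there is a bias-free ReLU network $f$ of the same depth with
\[
\sup_{|x|=1}|f(x)-F(x)|\le\varepsilon .
\]
Its first two hidden layers have width at most $(2DH\Lambda/\varepsilon)^C$, where $C$ is an absolute constant. Its other hidden layers have width at most $H+1$.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. The idea is that on a thin slab where $x_i\approx t$, the linear function $x_i/t$ is an accurate bias. The first layer holds one copy of the original first layer for each slab, and the second layer selects the valid copies.

\begin{remark}
The contrast between Theorems~\ref{thm:main} and~\ref{thm:deep} is due to depth and not to the input distribution. Write $x=Rx'$, where $x'=(v',z')$ is uniform on the sphere of radius $\sqrt D$ and $R$ is independent of $x'$ with $\E R^2=1$. For bias-free $f$ we have $\E(f(x')-g(v'))^2=\E(f(x)-Rg(v'))^2$, and $|Rg(v')-g(v)|\le|R-1|(1+2|v'|)$. So the root mean squared errors under spherical and Gaussian input differ by $O(D^{-1/2})$, uniformly in $f$. By Corollary~\ref{cor:neuron}, Theorem~\ref{thm:deep} is false for $L=2$.
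\end{remark}

\section{Learning in Two-Layer Bias-Free ReLU Networks}

A very wide network escapes the width bound. Its path norm is still limited by the amount of data and by the training time, and Theorem~\ref{thm:main} applies to the path norm as well.

\subsection{Sample Size}\label{sec:samples}

We draw $P$ independent samples under Condition~\ref{cond}. Let $f_\lambda$ be any global minimizer, over both layers, of
\begin{equation}\label{eq:wd}
\bigl\langle(y-f(x))^2\bigr\rangle+\frac\lambda2|W|^2 .
\end{equation}

\begin{theorem}\label{thm:samples}
Fix $\kappa>1$, $\eta\in(0,2/\pi)$, and $A\ge1$. Let $P=\lfloor D^\kappa\rfloor$ and $H\ge2P+2$. The following hold with probability tending to one as $D\to\infty$.
\begin{enumerate}
\item For every $\lambda>0$ and every minimizer,
\[
\Delta(f_\lambda)\ge\tail\Bigl(\bigl(\tfrac2\pi+\eta\bigr)\ln\tfrac PD\Bigr)-(\ln D)^{-A}.
\]
\item For a deterministic choice of $\lambda$ and every minimizer,
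\[
\Delta(f_\lambda)\le\tail\Bigl(\bigl(\tfrac2\pi-\eta\bigr)\ln\tfrac PD\Bigr)+(\ln D)^{-A}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:samples}. The key point is that $B^2\approx P/D$ is both enough to interpolate the data and the threshold below which the network is guaranteed to generalize. For the single neuron of Corollary~\ref{cor:neuron}, optimally tuned weight decay therefore has squared excess error
\[
(1+o(1))\,\frac{\pi^2b^3\varphi(b)}{48\ln^3(P/D)}
\]
in probability, although the labels are noiseless and the width may be arbitrarily large.

\subsection{Training Time}\label{sec:time}

\begin{proposition}\label{prop:time}
Let $f_t$ follow the gradient flow $\dot W=-\nabla\frac12\langle(y-f)^2\rangle$, with any width, initialization, and training set. Let $A$ and $C$ be as in Theorem~\ref{thm:main}. If $M\ge C$ and $|W(0)|^2+t\langle y^2\rangle\le2\sqrt M$, then
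\[
\Delta(f_t)\ge\tail\bigl(T_+(M)\bigr)-(\ln M)^{-A}.
\]
\end{proposition}

\begin{proof}
Euler's identity $W\cdot\nabla_Wf=2f$ holds for every choice of $\sigma'(0)$. So $\frac d{dt}|W|^2=4\langle f(y-f)\rangle\le\langle y^2\rangle$ for almost every $t$. Hence $B\le|W(t)|^2/2\le\sqrt M$, and Theorem~\ref{thm:main} applies.
\end{proof}

From an initialization of bounded norm, the cutoff at time $t$ is thus at most $(4/\pi+o(1))\ln t$. On the target of Corollary~\ref{cor:cos}, gradient flow needs time exponential in $\theta$ to beat a linear network by a constant, even on the population loss.

\section{Discussion}

\subsection{Implication of Bias Removal}

For two-layer networks, removing bias changes the form of the scaling laws. Restricting attention to even targets does not repair this, and neither does adding a linear skip connection, which costs only two neurons. A theory of two-layer bias-free networks may still be representative for targets whose scale spectrum decays very quickly. For those targets Theorem~\ref{thm:main} says only that the error falls faster than every power of $1/\ln H$. It is not representative for targets as simple as one neuron with a threshold.

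For three or more layers on normalized inputs, Theorem~\ref{thm:deep} shows that bias does not change what can be approximated at polynomial size, when $\Lambda$ is polynomial.

\subsection{Scope and Open Questions}

The constant $2/\pi$ comes from the Mellin transform of the Gaussian density. Other input distributions can behave differently, and an input with a constant coordinate supplies a bias for free. Theorem~\ref{thm:samples} concerns global minimizers, and we do not prove that gradient descent finds them. Proposition~\ref{prop:time} is only a lower bound. Whether gradient flow attains the cutoff $\frac4\pi\ln t$ remains open.

\appendix

\section{Useful Lemmas}

The first lemma is a standard approximation result for networks with bias in fixed dimension.

\begin{lemma}\label{lem:approx}
Fix $n$. Let $Q\ge2$, and let $G:\R^n\to\R$ be $Q$-Lipschitz with $G(0)=0$. There is a function $N(v)=\sum_{i=1}^mc_i(w_i\cdot v-b_i)_+$ such that $|N-G|\le1/Q$ on the ball $|v|\le Q$. Here $|w_i|=1$, $0\le b_i\le Q$, and $m+\sum_i|c_i|\le Q^C$, with $C$ depending only on $n$.
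\end{lemma}

\begin{proof}
Extend $G$ from $[-Q,Q]^n$ by reflections to a $Q$-Lipschitz function with period $4Q$. A Fej\'er mean of degree $Q^C$ approximates it within $1/(4Q)$. This mean is a sum of at most $Q^C$ sinusoids in variables $t=w\cdot v$ with $|w|=1$, whose amplitudes and frequencies are at most $Q^C$. Replace each sinusoid by its piecewise linear interpolant on a grid of $[-Q,Q]$ that contains $0$. An inverse polynomial mesh adds total error at most $1/(4Q)$. Subtract the value of each interpolant at $0$, which adds total error at most $1/(2Q)$. Each resulting function is a combination of the functions $(\pm t-b)_+$ with $0\le b\le Q$, and its coefficients are at most twice its Lipschitz constant.
\end{proof}

The second is Theorem~1 of \citet{srebro}, specialized to the square loss.

\begin{lemma}\label{lem:sst}
Let $\mathcal F$ be a class of functions on a set $\mathcal X$, with $(f(x)-y)^2\le b$ for all $f\in\mathcal F$, $x\in\mathcal X$, and possible labels $y$. Let
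\[
\mathcal R=\sup_{x_1,\dots,x_P\in\mathcal X}\E_\epsilon\sup_{f\in\mathcal F}\frac1P\Bigl|\sum_\mu\epsilon_\mu f(x_\mu)\Bigr|,\qquad
\vartheta=\mathcal R^2\ln^3P+\frac{b\ln(1/\delta)}P,
\]
where the $\epsilon_\mu$ are independent uniform signs. With probability at least $1-\delta$ over $P$ independent samples, the population and training losses of every $f\in\mathcal F$ satisfy $\mathcal L\le\hat{\mathcal L}+C\bigl((\hat{\mathcal L}\vartheta)^{1/2}+\vartheta\bigr)$, where $C$ is absolute.
\end{lemma}

\section{Expressivity of Two-Layer Networks}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
It suffices to prove the bound with $H\|f\|^2$. The bound with $B^2$ follows by applying it to each neuron, since $\|\sigma(w\cdot x)\|\le|w|$ and the tail is a seminorm.

\underline{Part 1:} We reduce $z$ to one dimension. Split $w_j=(p_j,q_j)$ as $x=(v,z)$ is split, and put
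\[
F(v,\xi)=\frac12\sum_ja_j\bigl[\sigma(p_j\cdot v+|q_j|\xi)+\sigma(p_j\cdot v-|q_j|\xi)\bigr].
\]
This function is Lipschitz, positively homogeneous, and even in $\xi$, and $\E_\xi F(v,\xi)=\bar f(v)$. Applying Lemma~\ref{lem:collapse} for each $v$ and averaging gives $\E F^2\le H\|f\|^2$. Substitute $(v,\xi)=R(\omega,u)$ and integrate over $R>0$ to obtain
\begin{equation}\label{eq:Fnorm}
\E_\omega\int_0^\infty F(\omega,u)^2(1+u^2)^{-(r+3)/2}\,du\le CH\|f\|^2 .
\end{equation}

\underline{Part 2:} We compute the scale spectrum. Homogeneity gives $\bar f(e^s\omega)=2e^{2s}\int_0^\infty F(\omega,u)\varphi(e^su)\,du$. With $\beta=1+r/4$ and $\ell(u)=(1+2u^2)/4$, this becomes
\[
J\bar f(s,\omega)=c\int_0^\infty F(\omega,u)\,e^{2\beta s}\exp\bigl(-\ell(u)e^{2s}\bigr)\,du ,
\]
where $c$ depends only on $r$. Since $F(\omega,u)$ grows at most linearly in $u$ and $\beta>1$, Fubini's theorem applies and gives
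\begin{equation}\label{eq:gamma}
\widehat{J\bar f}(\tau,\omega)=\frac c2\,\Gamma\Bigl(\beta-\frac{i\tau}2\Bigr)\int_0^\infty F(\omega,u)\,\ell(u)^{-\beta+i\tau/2}\,du .
\end{equation}
Split the integral at $u=1$ as $I_0+I_1$. For every $\tau$ we have $|I_0|^2\le C\int_0^1F^2\,du$. The term $I_1$ is a Fourier integral in the variable $t=\frac12\ln\ell(u)$, and $du/dt\le3u/2$ for $u\ge1$. By Plancherel's theorem,
\[
\int|I_1|^2\,d\tau=2\pi\int_1^\infty F^2\,\ell^{-2\beta}\,\frac{du}{dt}\,du\le C\int_1^\infty F^2u^{-r-3}\,du .
\]
By \eqref{eq:Fnorm}, both $\E_\omega\sup_\tau|I_0|^2$ and $\E_\omega\int|I_1|^2d\tau$ are at most $CH\|f\|^2$.

Stirling's formula gives $|\Gamma(\beta-i\tau/2)|^2\le C|\tau|^{1+r/2}e^{-\pi|\tau|/2}$ for $|\tau|\ge1$. The integral and the supremum of this bound over $|\tau|>T$ are both at most $CT^{1+r/2}e^{-\pi T/2}$. Using the integral for $I_0$ and the supremum for $I_1$ in \eqref{eq:gamma} proves the theorem.
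\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first statement]
If $H\le M$, replace $f$ by its scalar multiple closest to $g$. This does not increase $\Delta(f)$, and it ensures $\|f\|\le\|g\|\le1+\sqrt r$. So in both cases we may assume $\min(H\|f\|^2,B^2)\le CM$. Averaging over $z$ is a contraction, and it sends $f_e$ to $(\bar f)_e$. Therefore
\[
\Delta(f)\ge\|f_e-g_e\|\ge\|(\bar f)_e-g_e\|\ge\tail(T)-\tail_{\bar f}(T).
\]
At $T=T_+(M)$, Theorem~\ref{thm:band} gives $\tail_{\bar f}(T)^2\le C(\ln M)^{1+r/2}\exp(-\frac\pi2\sqrt{\ln M})$. This is at most $(\ln M)^{-2A}$ for large $M$.
\end{proof}

\subsection{Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second statement]
Let $T=T_-(M)$ and $T_1=T+2T^{1/3}$. We construct a network with $\Delta(f)\le\tail(T)+CT^{-A}$. Applying this with $A+1$ in place of $A$ gives the statement. We call a quantity \emph{negligible} if it is $O(T^{-n})$ for every $n$, uniformly in $g$ and $\omega$.

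\underline{Part 1:} We filter and localize the target. Let $U=Jg_e$. Then $|U|\le(1+e^s)\rho(s)$, and $U$ is $e^s\rho(s)$-Lipschitz in $\omega$. Both bounds are integrable in $s$. Define $Y$ by $\hat Y=\hat U\,\mathbf 1_{[-T,T]}$. Then $|\hat Y|\le C$, and $Y$ is real, even in $\omega$, bounded by $CT$, and $CT^2$-Lipschitz. Its $L^2$ distance from $U$ is $\tail(T)$.

Choose a smooth $\zeta:\R\to[0,1]$ that equals $1$ on the interval where $T^{-2A}\le e^s\le\sqrt{8A\ln T}$, vanishes at distance more than $1$ from this interval, and has derivatives of each order bounded independently of $T$. Put $G=J^{-1}(\zeta Y)$. We have $\Pr(|v|<T^{-2A})\le CT^{-2A}$ and $\E(1+|v|)^2e^{|v|^2/4}\le C$. So $(1-\zeta)U$ has $L^2$ norm at most $CT^{-A}$, and
\begin{equation}\label{eq:G}
\|G-g_e\|\le\tail(T)+CT^{-A}.
\end{equation}

Write $G(e^s\omega)=e^sq(s,\omega)$, where $q=\psi Y$ and $\psi=\zeta e^{-s}/\rho$. On the support of $\zeta$ we have $e^{-s}\le eT^{2A}$ and $e^{2s}\le C\ln T$. Hence the supremum and the $L^1$ norm of $\psi^{(n)}$ are at most $C_nT^{C_0}(\ln T)^n$, where $C_0$ does not depend on $n$. This has two consequences. First, $G$ is an even $T^C$-Lipschitz function that vanishes near the origin. Second, $|\hat\psi(\tau)|\le C_nT^{C_0}(\ln T)^n|\tau|^{-n}$, so $\int_{|\tau|>T^{1/3}}|\hat\psi|$ is negligible. Since $\hat q=\hat\psi*\hat Y/(2\pi)$,
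\begin{equation}\label{eq:q}
\|\hat q(\cdot,\omega)\|_1\le T^C,\qquad\int_{|\tau|>T+T^{1/3}}|\hat q(\tau,\omega)|\,d\tau\ \text{ is negligible}.
\end{equation}

\underline{Part 2:} We approximate $G$ by a network with bias. Apply Lemma~\ref{lem:approx} with $Q=T^C$ and take the even part. For $b\ge0$ we have $(t-b)_++(-t-b)_+=(|t|-b)_+$. We obtain
\[
N(v)=\sum_ic_i\bigl(|w_i\cdot v|-b_i\bigr)_+,\qquad|w_i|=1,\quad0\le b_i\le T^C,\quad\sum_i|c_i|\le T^C,
\]
with $|N-G|\le T^{-A-2}$ on $|v|\le T^2$. Everywhere, $|N(v)|+|G(v)|\le T^C|v|$.

\underline{Part 3:} We average over dilations. Let
\[
k(s)=e^{-s^2/2}\,\frac{\sin(T_1s)}{\pi s},\qquad
\hat k(\tau)=\int_{-T_1}^{T_1}\varphi(\tau-t)\,dt,\qquad
(Kh)(v)=\int k(s)\,e^sh(e^{-s}v)\,ds .
\]
Note that $\|k\|_1\le CT$, $\|k'\|_1\le CT^2$, and $0\le\hat k\le1$. We have $KG(e^s\omega)=e^s(k*q)(s,\omega)$. For $|\tau|\le T+T^{1/3}$ we have $1-\hat k(\tau)\le2\exp(-T^{2/3}/2)$. By \eqref{eq:q} and Fourier inversion, $\sup|k*q-q|$ is negligible. So $\|KG-G\|$ is negligible.

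Next consider $K(N-G)(v)$. When $|v|\le T$, the range $|s|\le\ln T$ contributes at most $\|k\|_1\,T\cdot T^{-A-2}\le CT^{-A}$. In all other cases the integrand is at most $|k(s)|T^C|v|$. The Gaussian tails of $k$ and of $v$ make those contributions negligible in $L^2$. Thus
\begin{equation}\label{eq:KN}
\|KN-G\|\le CT^{-A},\qquad KN(v)=\sum_ic_i\int k(s)\bigl(|w_i\cdot v|-e^sb_i\bigr)_+ds .
\end{equation}

\underline{Part 4:} We deconvolve the noise in a borrowed bias. The law of $\ln|\xi|$ has Fourier transform
\[
m(\tau)=\E|\xi|^{-i\tau}=\pi^{-1/2}\,2^{-i\tau/2}\,\Gamma\Bigl(\frac{1-i\tau}2\Bigr).
\]
The functions $1/m$ and $\hat k$ are entire. For real $\tau$ and $|a|\le2$, Stirling's formula gives $|1/m(\tau+ia)|\le C(1+|\tau|)e^{\pi|\tau|/4}$, and the formula for $\hat k$ gives $|\hat k(\tau+ia)|\le e^2\hat k(\tau)$. Let $k^\sharp$ be the real function with Fourier transform $\hat k/m$. Shifting the contour of the inversion integral by $\pm2i$ gives
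\begin{equation}\label{eq:sharp}
|k^\sharp(s)|\le Ce^{-2|s|}\int\hat k(\tau)(1+|\tau|)e^{\pi|\tau|/4}\,d\tau\le CT^2e^{\pi T_1/4}e^{-2|s|}.
\end{equation}
By construction, $k(s)=\E\,k^\sharp(s-\ln|\xi|)$.

Let $u\sim\mathcal N(0,I_{D-r}/(D-r))$, and define
\[
X_{i,s,u}(x)=\bigl(|w_i\cdot v|-e^sb_i|u\cdot z|\bigr)_+,\qquad
F(x)=\sum_ic_i\int k^\sharp(s)\,\E_uX_{i,s,u}(x)\,ds .
\]
For fixed $z$, the variable $u\cdot z$ has the law of $R\xi$, where $R=|z|/\sqrt{D-r}$. So $F(x)$ is given by the formula for $KN(v)$ in \eqref{eq:KN}, with $k(s)$ replaced by $k(s-\ln R)$. It follows that
\[
|F(x)-KN(v)|\le\sum_i|c_i|\,\|k'\|_1\,|\ln R|\,|v| .
\]
The logarithmic moments of the chi-squared law give $\E\ln^2R\le C/(D-r)$. Hence $\|F-KN\|\le T^{-A}$ once $D\ge(\ln M)^C$.

\underline{Part 5:} We sample a finite network. The identity
\[
(|t|-|t'|)_+=\tfrac12|t+t'|+\tfrac12|t-t'|-|t'|
\]
and \eqref{eq:abs} show that $X_{i,s,u}$ is an even bias-free network with six neurons and path norm at most $C(1+e^sb_i|u|)$. Also $\|X_{i,s,u}\|\le1$.

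Let $Z=\sum_i|c_i|\,\|k^\sharp\|_1$, which is at most $T^Ce^{\pi T_1/4}$. We may assume $Z>0$, since otherwise $F=0$ needs no neurons. Draw $(i,s)$ with density $|c_ik^\sharp(s)|/Z$, and draw $u$ independently. The random network $Z\operatorname{sign}(c_ik^\sharp(s))X_{i,s,u}$ has mean $F$. Average $n=\lceil Z^2T^{2A}\rceil$ independent copies. The average has expected squared distance at most $Z^2/n\le T^{-2A}$ from $F$. By \eqref{eq:sharp}, its expected path norm is at most $T^Ce^{\pi T_1/4}$. By Markov's inequality, some realization meets both bounds up to a factor of $3$.

Add the least squares linear fit of $g$, which takes two neurons and has bounded path norm. By \eqref{eq:G}, \eqref{eq:KN}, and Part~4, the resulting network has $\Delta(f)\le\tail(T)+CT^{-A}$. Finally, for large $M$,
\[
\max(H,B^2)\le T^Ce^{\pi T_1/2}=M\,T^C\exp\Bigl(\pi T^{1/3}-\frac\pi2\sqrt{\ln M}\Bigr)\le M .\qedhere
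\]
\end{proof}

\subsection{Examples}\label{app:examples}

For $r=1$ we have $\rho(s)^2=2e^s\varphi(e^s)$, and $U=Jg_e$ does not depend on $\omega$.

\begin{proof}[Proof of Corollary~\ref{cor:neuron}]
Here $U(s)=\frac12(e^s-b)_+\rho(s)$. This function is continuous, vanishes for $s\le\ln b$, and is smooth and rapidly decreasing for $s\ge\ln b$. Its derivative jumps at $\ln b$ by $a=b\rho(\ln b)/2$, and $a^2=b^3\varphi(b)/2$. Three integrations by parts give $|\hat U(\tau)|=a\tau^{-2}+O(|\tau|^{-3})$. Therefore
\[
\tail(T)^2=(1+o(1))\frac{a^2}{3\pi T^3}=(1+o(1))\frac{b^3\varphi(b)}{6\pi T^3}.
\]
Apply Theorem~\ref{thm:main} with $M=H$ and $A=2$. The target $(|v|-b)_+$ has no odd part, and its even part is twice as large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
Here $U(s)=\rho(s)\cos(\theta e^s)$. For fixed $a\in\R$,
\begin{align*}
\int e^{ia\tau/\theta}\,\spec_{g_e}(d\tau)&=\int U(s+a/\theta)U(s)\,ds\\
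&=\frac12\int\rho(s+a/\theta)\rho(s)\Bigl[\cos\bigl(\theta(e^{a/\theta}-1)e^s\bigr)+\cos\bigl(\theta(e^{a/\theta}+1)e^s\bigr)\Bigr]ds .
\end{align*}
Replacing $\rho(s+a/\theta)$ by $\rho(s)$ changes this by $o(1)$. The first term then tends to $\frac12\E\cos(a|v|)=\frac12e^{-a^2/2}$. The second tends to zero by the Riemann--Lebesgue lemma. By L\'evy's continuity theorem, the image of $\spec_{g_e}$ under $\tau\mapsto\tau/\theta$ converges weakly to $\frac12\mathcal N(0,1)$. Hence $\tail(T_\pm(H))^2\to\Pr(\xi>2c/\pi)$.

Apply Theorem~\ref{thm:main} to $g/(\theta+1)$ with $A=2$. After scaling back, the remainder is $O(1/\theta)$. The odd part of $g$ is linear, so $\Delta(f)=\|f-g\|$. The last claim follows by letting $c\to0$.
\end{proof}

\section{Bias Removal in Deep Networks}\label{app:deep}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Throughout, $|x|=1$, and ``polynomial'' means at most $(2DH\Lambda/\varepsilon)^C$ for an absolute constant $C$. Let $m=\lceil8\Lambda^2D/\varepsilon\rceil$ and $\delta=1/m$.

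\underline{Part 1:} We replace the first-layer biases locally. For integers $|c|\le m$, let $t_c=c\delta$ and $p_c(t)=t^2(1-|t-t_c|/\delta)_+$. These functions give a partition of unity on the sphere, since $\sum_{i,c}p_c(x_i)=\sum_ix_i^2=1$. For $c\ne0$ define
\[
h^{i,c}(x)=W_2\bigl(W_1x+b_1x_i/t_c\bigr)_++b_2,\qquad
S(x)=\sum_{i=1}^D\sum_{c\ne0}p_c(x_i)\bigl(h^{i,c}(x)\bigr)_+ .
\]
The first layer of $h^{i,c}$ has no bias. We have $|h_2|\le\Lambda$, $|h^{i,c}|\le\Lambda/\delta$, and $|h^{i,c}-h_2|\le\Lambda|x_i/t_c-1|$.

If $c\ne0$ and $p_c(x_i)>0$, then $|x_i-t_c|\le\delta$ and $|x_i|\le2|t_c|$. So $x_i^2|x_i/t_c-1|\le2\delta|x_i|$. The omitted terms with $c=0$ have total weight at most $D\delta^2$. Therefore
\[
|S-(h_2)_+|\le\Lambda\bigl(2\delta\sqrt D+D\delta^2\bigr)\le3\Lambda D\delta .
\]

\underline{Part 2:} We compute $S$ with two hidden layers. The bivariate function $(t,h)\mapsto p_c(t)\min(h_+,\Lambda/\delta)$ vanishes at the origin and is $C\Lambda/\delta^2$-Lipschitz. Approximate it by Lemma~\ref{lem:approx} with $n=2$ and $Q=CH\Lambda/\delta^2$, where $C\ge2$. Substitute $t=x_i$ and each coordinate of $h^{i,c}$ for $h$. Summing over the $2D/\delta$ pairs $(i,c)$ gives
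\[
\tilde S(x)=V\bigl(V'\Phi(x)+b\bigr)_+,\qquad|\tilde S-S|\le\frac{2D\sqrt H}{\delta Q}\le D\delta .
\]
Here $\Phi(x)$ lists the bias-free neurons $(\pm x_i)_+$ and $(W_1x+b_1x_i/t_c)_+$. The dimensions of $\Phi$ and $b$ are polynomial, and so are $\|V\|_{\mathrm{op}}$ and $|b|$.

Use $\Phi$ and $(V'\Phi+b)_+$ as the first two hidden layers, and replace $W_3$ by $W_3V$. This step needs $L\ge3$. The layers after the second are together $\Lambda$-Lipschitz. So the new network has depth $L$, has no first-layer bias, and is within $4\Lambda^2D\delta\le\varepsilon/2$ of $F$.

\underline{Part 3:} We remove the remaining biases. Let $\nu(x)=\sqrt{\pi/2}\,n^{-1}\sum_{j\le n}|u_j\cdot x|$ with independent $u_j\sim\mathcal N(0,I_D)$. Symmetrization and the contraction inequality give $\E\sup_{|x|=1}|\nu(x)-1|\le C\sqrt{D/n}$. Fix a realization that meets this bound. Add the $2n$ neurons $(\pm u_j\cdot x)_+$ to the first hidden layer. Since $\nu\ge0$, one extra neuron carries $\nu$ through each later hidden layer.

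Now multiply every remaining bias by $\nu(x)$. The network becomes bias-free, and its output changes by at most
\[
|\nu-1|\Bigl(\Lambda\|V\|_{\mathrm{op}}|b|+\sum_{l\ge3}|b_l|\prod_{j>l}\|W_j\|_{\mathrm{op}}\Bigr)\le|\nu-1|\,\Lambda\bigl(\|V\|_{\mathrm{op}}|b|+1\bigr).
\]
A polynomial $n$ makes this at most $\varepsilon/2$.
\end{proof}

\section{Learning Curve of Weight Decay}\label{app:samples}

\subsection{Interpolation with Small Path Norm}

\begin{lemma}\label{lem:interp}
Fix $\kappa>1$ and $\varepsilon>0$. Draw $P=\lfloor D^\kappa\rfloor$ independent inputs $x_\mu\sim\mathcal N(0,I_D)$. With probability tending to one, every label vector $y\in[-1,1]^P$ is interpolated by a two-layer bias-free network with $H\le2P+2$ and $B\le CD^\varepsilon\sqrt{P/D}$.
\end{lemma}

\begin{proof}
With probability tending to one, all inputs have $|x_\mu|\ge\sqrt D/2$, and the cosines $R_{\mu\nu}$ of the angles between distinct inputs satisfy $|R_{\mu\nu}|\le C\sqrt{\ln D/D}$. We work on this event and set $R_{\mu\mu}=1$. By homogeneity we may assume $|x_\mu|=\sqrt D$, at the cost of a factor of $2$ in $B$. Fix an odd integer $n>2\kappa$, so that
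\begin{equation}\label{eq:incoh}
\max_\mu\sum_{\nu\ne\mu}|R_{\mu\nu}|^n=o(1).
\end{equation}
Let $\mathcal C\subset\R^P$ be the convex hull of the vectors $\pm(|w\cdot x_\mu|)_\mu$ with $|w|=1$. It is compact and symmetric. All estimates below are uniform in $\mu$ and $y$.

\underline{Part 1:} We fit the labels with derivatives of neurons. Let $\psi(a)=\E|a+\xi|$, so that $\psi''=2\varphi$. Gaussian integration by parts gives
\[
\gamma:=\E\,\psi'(\xi)\mathrm h_n(\xi)=\frac{2(\varphi*\varphi)^{(n-1)}(0)}{\sqrt{n!}}\ne0 .
\]
For $w\sim\mathcal N(0,I_D/D)$, put
\[
a_\mu=w\cdot x_\mu,\qquad p=\frac1{\sqrt{PD}}\sum_\nu y_\nu\mathrm h_n(a_\nu)\,x_\nu,\qquad b_\mu=p\cdot x_\mu .
\]
The $a_\mu$ are standard Gaussians with correlations $R_{\mu\nu}$. Hermite orthogonality and \eqref{eq:incoh} give, for large $D$,
\begin{align}
\E\,b_\mu\psi'(a_\mu)&=\gamma\sqrt{D/P}\sum_\nu y_\nu R_{\mu\nu}^{n+1}=\gamma\sqrt{D/P}\,\bigl(y_\mu+o(1)\bigr),\label{eq:fit}\\
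\E|p|^2&=\frac1P\sum_{\nu,\nu'}y_\nu y_{\nu'}R_{\nu\nu'}^{n+1}\le2,\qquad
\E\,b_\mu^2\le\frac{2D}P\sum_\nu R_{\mu\nu}^2\le C\ln D.\nonumber
\end{align}
The variable $b_\mu$ is a polynomial of degree $n$ in $w$. Gaussian hypercontractivity gives $\E|b_\mu|^j\le C_j(\ln D)^{j/2}$ for every $j$.

\underline{Part 2:} We replace the derivatives by neurons. Let $\Omega=D^\varepsilon$ and $k(t)=\Omega k_1(\Omega t)$. Here $k_1$ is a fixed even Schwartz function with $0\le\hat k_1\le1$ and $\hat k_1=1$ on $[-1,1]$. For an independent $u\sim\mathcal N(0,I_D/D)$, define
\[
\tilde y_\mu=-\frac{\sqrt{P/D}}\gamma\,\E_{w,u}\int k'(t)\,\bigl|(w+u+tp)\cdot x_\mu\bigr|\,dt .
\]
Since $\int|k'(t)|\,\E|w+u+tp|\,dt\le C\Omega$, we have $\tilde y\in B_0\mathcal C$ with $B_0=C\Omega\sqrt{P/D}$. Averaging over $u$ and integrating by parts gives
\[
\tilde y_\mu=\frac{\sqrt{P/D}}\gamma\,\E_w\,b_\mu\int k(t)\,\psi'(a_\mu+tb_\mu)\,dt .
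\]
From $\psi'(a)=\frac2\pi\int_0^\infty\sin(a\tau)e^{-\tau^2/2}\,d\tau/\tau$ we get
\[
\int k(t)\psi'(a+tb)\,dt-\psi'(a)=\frac2\pi\int_0^\infty\sin(a\tau)\bigl(\hat k_1(b\tau/\Omega)-1\bigr)e^{-\tau^2/2}\,\frac{d\tau}\tau .
\]
When $|b|\le\sqrt\Omega$, this has absolute value at most $Ce^{-\Omega/2}$. For all $b$ it is bounded by $C$, because $|\psi'|\le1$. By the moment bounds, $\E|b_\mu|\mathbf 1\{|b_\mu|>\sqrt\Omega\}$ decays faster than every power of $D$. With \eqref{eq:fit}, this gives $\max_\mu|\tilde y_\mu-y_\mu|\le1/2$ for large $D$.

\underline{Part 3:} We iterate. Apply the construction to twice the residual, and repeat. Summing the geometric series gives $y\in2B_0\mathcal C$. By Carath\'eodory's theorem, $P+1$ absolute values suffice to represent $y$, and \eqref{eq:abs} turns them into $2P+2$ neurons.
\end{proof}

\subsection{Error of the Minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
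Write $\hat{\mathcal L}(f)=\langle(y-f)^2\rangle$ and $\mathcal L(f)=\|f-g\|^2$. Any competitor $f$ of width at most $H$ can be rescaled so that $|W|^2/2=B(f)$. So every minimizer of \eqref{eq:wd} satisfies
\begin{equation}\label{eq:opt}
\hat{\mathcal L}(f_\lambda)+\lambda B(f_\lambda)\le\hat{\mathcal L}(f)+\lambda B(f).
\end{equation}
We use Theorem~\ref{thm:main} with $A+1$ in place of $A$.

\underline{Part 1:} With probability tending to one, all labels have absolute value at most $\ln D$. Lemma~\ref{lem:interp} then gives an interpolant with $B^2\le M:=D^{3\varepsilon}P/D$ for large $D$. By \eqref{eq:opt}, $B(f_\lambda)^2\le M$ for every $\lambda>0$. For a small fixed $\varepsilon$ and large $D$, we have $T_+(M)\le(\frac2\pi+\eta)\ln(P/D)$. The first statement follows from Theorem~\ref{thm:main}, because $\tail$ is nonincreasing.

\underline{Part 2:} Now let $M=D^{-4c}P/D$, with $c>0$ fixed so small that $T_-(M)\ge(\frac2\pi-\eta)\ln(P/D)$ for large $D$. Let $f_*$ be the network from the second statement of Theorem~\ref{thm:main}. It has width at most $H$, $B(f_*)\le\sqrt M$, and $\mathcal L(f_*)\le C$. Set $\lambda=D^{-c}/\sqrt M$.

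Truncate the data distribution by replacing $(x,y)$ with $(0,0)$ when $|x|>2\sqrt D$. With probability tending to one, this changes no training sample. For networks whose path norm is polynomial in $D$, it changes the population loss by an amount exponentially small in $D$.

The truncated loss of $f_*$ is bounded by $CMD$ and has bounded mean. So its training average has variance at most $CMD/P=CD^{-4c}$. By Chebyshev's inequality, $\hat{\mathcal L}(f_*)\le\mathcal L(f_*)+D^{-c}$ with probability tending to one. Then \eqref{eq:opt} gives
\[
\hat{\mathcal L}(f_\lambda)\le\mathcal L(f_*)+2D^{-c},\qquad B(f_\lambda)\le B_1:=CD^c\sqrt M .
\]
On the ball $|x|\le2\sqrt D$, networks with $B\le B_1$ have loss at most $CB_1^2D$. By the contraction inequality, their Rademacher complexity satisfies $\mathcal R\le CB_1\sqrt{D/P}\le CD^{-c}$. Lemma~\ref{lem:sst} with $\delta=1/D$ yields
\[
\mathcal L(f_\lambda)\le\mathcal L(f_*)+CD^{-c}\ln^3D .
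\]
Hence $\Delta(f_\lambda)\le\Delta(f_*)+CD^{-c/2}\ln^{3/2}D$, which proves the second statement.
\end{proof}

\end{document}
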